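\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ft}{\tilde f}
\newcommand{\fbest}{f^T_{\mathrm{best}}}

\title{The convex rate of smoothing stochastic gradient descent\\
using a single iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In this paper, we give a short proof of the theorem of Giovannelli, Tan, and
Vicente that the smoothing stochastic gradient method converges at the rate
$1/T^{1/4}$ on convex problems. The pigeonhole principle provides one iteration,
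in the second half of the run, at which the mean squared distance to a minimizer
decreases very little. The update at that iteration already gives the whole
bound. No summation by parts, weighted average, estimate of a power sum, or
linear program is needed. The proof has explicit constants, covers all positive
exponents of the stepsize and smoothing parameter, and uses weaker hypotheses
than the original. The weakening matters: we also show that the original
hypotheses, read literally, hold only for constant objectives.

\section{Introduction}
Many objectives in learning and risk management apply a non-smooth
function~$\phi$ to a differentiable function~$\psi$ of a decision vector~$x$ and
a random vector~$\xi$. Depending on where the expectation is placed, one obtains
\begin{equation}\label{eq:objectives}
 f(x)=\phi(\E[\psi(x,\xi)])
 \qquad\text{or}\qquad
 f(x)=\E[\phi(\psi(x,\xi))].
\end{equation}
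Giovannelli, Tan, and Vicente~\cite{GTV} treat both cases with the smoothing
stochastic gradient (SSG) method. It works with a smoothing function of~$f$, that
is, a family of continuously differentiable functions~$\ft(\cdot,\mu)$, $\mu>0$,
such that $\ft(z,\mu)\to f(x)$ as $z\to x$ and $\mu\downarrow0$. Iteration~$k$
takes a stochastic gradient step on~$\ft(\cdot,\mu_k)$ with stepsize~$\alpha_k$.

Their main result~\cite[Theorem~3.1]{GTV}, which is the subject of this paper,
concerns the convex case. It bounds the expected error of the best of~$T$
iterates when $\mu_k=k^{-a}$ and $\alpha_k=k^{-b}$, and it identifies
$1/T^{1/4}$ as the best order of that bound. We do not discuss their separate
results for non-convex and strongly convex problems.

\subsection{Short review of proofs for convex stochastic gradient descent}
\label{sec:review}
The standard proofs start by expanding the squared distance from the new iterate
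to a minimizer. This yields one inequality per iteration, and there are two usual
ways of combining these inequalities without losing a logarithmic factor.

The first divides each inequality by its stepsize, adds over the whole run, and
sums by parts. It is familiar from Zinkevich~\cite{Zinkevich} (see
also~\cite[Section~9.2]{GG}), and it is the route taken in~\cite{GTV}. The second
adds the inequalities over a final portion of the run, such as its last half. It
bounds a stepsize-weighted average of the errors by a ratio of sums, which are
then estimated; see Nemirovski et al.~\cite[Section~2.2]{NJLS} and
Beck~\cite[Chapter~8]{Beck}. The second route is the simplest earlier argument we
know that adapts to the SSG method, and it is the closest to ours.

We borrow from these works the expansion of the squared distance and the
restriction to the last half. The idea that this distance cannot keep falling by
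a fixed amount is also classical, and underlies Shor's convergence proof for the
subgradient method~\cite[Chapter~2]{Shor}. Locating one good iterate in a window
is a step in last-iterate analyses as well~\cite{JNN}.

\subsection{Rates obtained with smoothing}
The trade-off between an error of order~$\mu$ and a second moment of
order~$1/\mu^2$, and with it the exponent~$1/4$, appears in the bandit method of
Flaxman, Kalai, and McMahan~\cite{FKM}. Hu et al.~\cite{HPGS} formulated such
trade-offs as an oracle model and proved matching upper and lower bounds for
smooth convex problems, using a fixed tolerance parameter in their algorithm.
Decreasing smoothing parameters were analyzed by Ouyang and Gray~\cite{OG} for
structured stochastic problems, and by Toyoda, Nishioka, and Tanaka~\cite{TNT}
for deterministic ones.

\subsection{The convex rate from a single iteration---our contribution}
Both routes above analyze many iterations, combine the results, and conclude at
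the end that some iterate is good. We select the iteration first, looking only at
the mean squared distances, and then analyze that iteration alone. As a result,
function values, stepsizes, smoothing errors, and second moments are never
summed. The ingredients are standard, and the simplification lies in this order
of the argument. Section~\ref{sec:ssg} contains the complete proof, which uses no
result from~\cite{GTV}.

The hypotheses of~\cite{GTV} are imposed for all $x\in\R^n$ and all $\mu>0$. We
show in Appendix~\ref{app:global} that they then force~$f$ to be constant. This
gives a second proof of the theorem exactly as printed, but one that says nothing
about the method. Our main proof therefore assumes the hypotheses only for
feasible~$x$ and for $\mu\le1$, and Section~\ref{sec:example} checks that a
standard non-smooth problem satisfies them in this form.

\section{The smoothing stochastic gradient method}\label{sec:ssg}
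\subsection{Algorithm and assumptions}
Let $\X\subseteq\R^n$ be closed and convex, let $\Pi_\X$ be the Euclidean
projection onto~$\X$, and let $x_*\in\X$ be any minimizer of~$f$ over~$\X$.
Algorithm~\ref{alg:ssg} recalls the SSG method, where $\nabla_x\ft(x,\xi,\mu)$
denotes a random estimate of $\nabla_x\ft(x,\mu)$. Taking $\X=\R^n$ gives the
unprojected method~\cite[Algorithm~1]{GTV}, and a bounded~$\X$ gives the
projected one~\cite[Remark~3.1]{GTV}.

\begin{algorithm}[H]
\caption{The SSG method of~\cite{GTV}}\label{alg:ssg}
\textbf{Input:} $x_1\in\X$ and positive sequences $\{\alpha_k\}$ and
$\{\mu_k\}$.\\[1mm]
\textbf{For} $k=1,2,\ldots$ \textbf{do}\\
\hspace*{1em}\textbf{Step 1.} Draw a copy $\xi_k$ of $\xi$, independent of the
past, and set $g_k=\nabla_x\ft(x_k,\xi_k,\mu_k)$.\\
\hspace*{1em}\textbf{Step 2.} Set $x_{k+1}=\Pi_\X(x_k-\alpha_kg_k)$.\\
\textbf{End do}
\end{algorithm}

The first two assumptions describe the mean and the size of the gradient
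estimate.

\begin{assumption}[Unbiasedness]\label{as:unbiased}
One has $\E_\xi[\nabla_x\ft(x,\xi,\mu)]=\nabla_x\ft(x,\mu)$ whenever $x\in\X$ and
$\mu\in(0,1]$.
\end{assumption}

\begin{assumption}[Second moment]\label{as:moment}
There is $G>0$ such that $\E_\xi[\|\nabla_x\ft(x,\xi,\mu)\|^2]\le G^2/\mu^2$
whenever $x\in\X$ and $\mu\in(0,1]$.
\end{assumption}

The third limits the error caused by smoothing.

\begin{assumption}[Accuracy]\label{as:accuracy}
There is $C>0$ such that $|f(x)-\ft(x,\mu)|\le C\mu$ whenever $x\in\X$ and
$\mu\in(0,1]$.
\end{assumption}

\subsection{Rate in the convex case}
Two more assumptions are specific to the convex case.

\begin{assumption}[Convexity]\label{as:convex}
The function $\ft(\cdot,\mu)$ is convex on~$\X$ whenever $\mu\in(0,1]$.
\end{assumption}

\begin{assumption}[Iterates bounded in mean square]\label{as:bounded}
There is $M>0$ such that $\E[\|x_k-x_*\|^2]\le M^2$ for every $k\ge1$.
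\end{assumption}

Each of these five assumptions is implied by its counterpart
in~\cite[Assumptions~3.1--3.5]{GTV}, with the same constant. The following
theorem therefore contains~\cite[Theorem~3.1]{GTV}, where $c_1$ and $c_2$ are
left unspecified.\footnote{The minimum defining $\fbest$ in~\cite{GTV} also lists
the index~$0$, although the method starts at~$x_1$. Including an extra point can
only lower the minimum.}

\begin{theorem}[Convex rate of the SSG method]\label{thm:main}
Let Assumptions~\ref{as:unbiased}--\ref{as:bounded} hold for
Algorithm~\ref{alg:ssg} with $\mu_k=k^{-a}$ and $\alpha_k=k^{-b}$, where $a,b>0$.
Then, for every integer $T\ge1$, the value $\fbest=\min_{1\le k\le T}f(x_k)$
satisfies
\begin{equation}\label{eq:rate}
 \E[\fbest]-f(x_*)\;\le\;
 \frac{2Cc_1}{T^{a}}+\frac{M^2}{T^{1-b}}+\frac{c_2G^2}{2\,T^{b-2a}},
 \qquad c_1=2^a,\quad c_2=2^b.
\end{equation}
The best order of this bound is $1/T^{1/4}$, attained exactly when
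$(a,b)=(1/4,3/4)$.
\end{theorem}

\begin{proof}
First, we select the iteration. The numbers $d_j=\E[\|x_j-x_*\|^2]$ lie in
$[0,M^2]$, and the interval $(T/2,T]$ contains at least $T/2$ consecutive
integers. The sequence cannot drop by more than $2M^2/T$ at every one of them, so
there is a (non-random) index~$k$ with
\begin{equation}\label{eq:select}
 T/2<k\le T \qquad\text{and}\qquad d_k-d_{k+1}\le 2M^2/T.
\end{equation}

Next, we examine this iteration. Since $\Pi_\X$ is non-expansive and fixes~$x_*$,
we have $\|x_{k+1}-x_*\|^2\le\|x_k-x_*-\alpha_kg_k\|^2$. Expanding the square and
taking expectations gives
\begin{equation}\label{eq:step}
 \E[\langle g_k,x_k-x_*\rangle]
 \;\le\;\frac{d_k-d_{k+1}}{2\alpha_k}+\frac{\alpha_k}{2}\,\E[\|g_k\|^2]
 \;\le\;\frac{M^2}{T\alpha_k}+\frac{G^2\alpha_k}{2\mu_k^2},
\end{equation}
by~\eqref{eq:select} and Assumption~\ref{as:moment}. (The inner product is
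integrable because both factors are square integrable.) On the other hand,
accuracy, convexity, and unbiasedness given~$x_k$, used in this order, yield
\begin{equation}\label{eq:gap}
\begin{aligned}
 \E[f(x_k)]-f(x_*)-2C\mu_k
 &\;\le\;\E[\ft(x_k,\mu_k)-\ft(x_*,\mu_k)]\\
 &\;\le\;\E[\langle\nabla_x\ft(x_k,\mu_k),x_k-x_*\rangle]
 \;=\;\E[\langle g_k,x_k-x_*\rangle].
\end{aligned}
\end{equation}
As $T/2<k\le T$, we have $\fbest\le f(x_k)$, $T^{-a}\le\mu_k\le2^aT^{-a}$, and
$T^{-b}\le\alpha_k\le2^bT^{-b}$. Thus \eqref{eq:step} and~\eqref{eq:gap}
give~\eqref{eq:rate}.

Finally, the four numbers $a$, $a$, $1-b$, and $b-2a$ add up to~$1$. The smallest
is therefore at most~$1/4$, with equality exactly when all four equal~$1/4$, that
is, when $(a,b)=(1/4,3/4)$.
\end{proof}

Let us compare this proof with the two routes of Section~\ref{sec:review}. All
three use the one-step computation in \eqref{eq:step}--\eqref{eq:gap}. Applied to
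the SSG method, the last-half route would lead to
\[
 \E[\fbest]-f(x_*)
 \;\le\;\frac{\sum_j\alpha_j(\E[f(x_j)]-f(x_*))}{\sum_j\alpha_j}
 \;\le\;\frac{M^2+4C\sum_j\alpha_j\mu_j+G^2\sum_j\alpha_j^2/\mu_j^2}
 {2\sum_j\alpha_j},
\]
with $j$ ranging over $(T/2,T]$ and three sums still to be estimated. In our
proof, different iterations interact only in~\eqref{eq:select}, a telescoping
fact that holds for every sequence in $[0,M^2]$. Table~\ref{tab:compare}
summarizes the differences.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Proof in~\cite{GTV} & Last-half route & This paper\\
\midrule
One-step inequalities combined & $T$ & about $T/2$ & $1$\\
Treatment of the distances & summation by parts & telescoping & pigeonhole\\
Average of function values & uniform & weighted & none\\
Power sums to estimate & $2$ & $3$ & $0$\\
\bottomrule
\end{tabular}
\caption{What each proof needs beyond the one-step computation.}
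\label{tab:compare}
\end{table}

\begin{remark}[Range of the exponents]
The theorem in~\cite{GTV} is stated for all $a,b>0$, but the power-sum estimates
in its proof require $a<1$ and $b-2a<1$. The proof above needs neither condition.
The additional pairs give no new rates, since the bound tends to zero only when
$2a<b<1$.
\end{remark}

\begin{remark}[Constants]
Suppose that $2a<b<1$. Writing
$\alpha_k/\mu_k^2=k^{-(b-2a)}\le(T/2)^{-(b-2a)}$ in the proof improves $c_2$ to
$2^{b-2a}$. Then $c_1$ and $c_2$ both have the form~$2^s$ with $s\in(0,1)$. The
corresponding constants in~\cite{GTV} are at least $1/(1-s)$, because
$\sum_{j\le T}j^{-s}\sim T^{1-s}/(1-s)$. Since $2^s<e^s<1/(1-s)$, the shorter
proof also gives smaller values of $c_1$ and~$c_2$.
\end{remark}

\section{Case $f(x)=\E[|x^\top u-v|]$}\label{sec:example}
In this section, we check our assumptions for $L_1$ regression, an objective of
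the second type in~\eqref{eq:objectives}. Let $\xi=(u,v)$ satisfy
$\E[\|u\|^2]\le G^2$ and $\E[|v|]<\infty$. Let $\X$ be compact and convex with
diameter at most~$M$, so that $x_*$ exists and Assumption~\ref{as:bounded} holds.
With $\tilde\phi(t,\mu)=\sqrt{t^2+\mu^2}$, set
\[
 \ft(x,\mu)=\E[\tilde\phi(x^\top u-v,\mu)],\qquad
 \nabla_x\ft(x,\xi,\mu)=\tilde\phi'(x^\top u-v,\mu)\,u.
\]

\paragraph{About convexity.}
The function $\tilde\phi(\cdot,\mu)$ is convex and its argument is affine in~$x$,
which gives Assumption~\ref{as:convex}.

\paragraph{About stochasticity.}
Since $|\tilde\phi'|\le1$, the estimate has norm at most~$\|u\|$. By dominated
convergence, $\ft(\cdot,\mu)$ is continuously differentiable and
Assumption~\ref{as:unbiased} holds. The second moment is at most~$G^2$, which
gives Assumption~\ref{as:moment} because $\mu\le1$.

\paragraph{About smoothing.}
The inequalities $0\le\tilde\phi(t,\mu)-|t|\le\mu$ give
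Assumption~\ref{as:accuracy} with $C=1$.

\medskip
We note that, as in~\cite{GTV}, the exponent $1/4$ is best for the
bound~\eqref{eq:rate} and need not be best for a particular problem. In this
example, the last term of~\eqref{eq:step} can be replaced by $G^2\alpha_k/2$, and
the same proof with $a=b=1/2$ recovers the classical rate $1/T^{1/2}$.

\section{Conclusions and future work}
The convex rate of the SSG method can be read off from one iteration, provided
that this iteration is chosen late in the run and makes little progress in mean
squared distance. The three terms of the bound are the smoothing error, the
progress, and the second moment at that iteration. Like the original theorem, the
result needs bounded iterates and concerns the best iterate. The selected index
depends on expectations that the method does not observe, so an equally short
argument for a computable output would be of interest.

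\appendix
\section{Assumptions~\ref{as:unbiased}--\ref{as:convex} for all $x\in\R^n$ and
all $\mu>0$}\label{app:global}
Here we consider the assumptions with the ranges of $x$ and $\mu$ used
in~\cite{GTV}. The next observation is in the spirit of Nguyen et
al.~\cite{Nguyen}, who pointed out that a global bound on stochastic gradients is
incompatible with strong convexity. It is not used in the proof of
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:constant}
If the conditions in Assumptions~\ref{as:unbiased}--\ref{as:convex} hold on all
of $\R^n$ and for all $\mu>0$, then $f$ is constant.
\end{proposition}

\begin{proof}
The function $f$ is convex, being the limit of the convex functions
$\ft(\cdot,\mu)$ as $\mu\downarrow0$. Unbiasedness, the second moment bound, and
Jensen's inequality give $\|\nabla_x\ft(x,\mu)\|\le G/\mu$, so $\ft(\cdot,\mu)$
is Lipschitz continuous with constant~$G/\mu$. For $x,h\in\R^n$ and $\mu\ge1$,
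convexity of~$f$ and accuracy then yield
\[
 f(x+h)-f(x)\;\le\;\frac{f(x+\mu^2h)-f(x)}{\mu^2}
 \;\le\;\frac{2C\mu+(G/\mu)\,\mu^2\|h\|}{\mu^2}
 \;=\;\frac{2C+G\|h\|}{\mu}.
\]
Letting $\mu\to\infty$ shows that $f(x+h)\le f(x)$ for all $x$ and~$h$. Hence $f$
is constant.
\end{proof}

Under the literal hypotheses of~\cite{GTV}, the left-hand side
of~\eqref{eq:rate} is thus zero. The cause is the requirement for
large~$\mu$, where the method never operates. Restricting to $\mu\le1$ removes
the degeneracy, and the proof in~\cite{GTV} is unaffected by this restriction.

\end{document}
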